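# The Price of Single-Flow Constraints in Pooling Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The pooling problem becomes a mixed integer linear program if every pool must use either a single entering arc or a single leaving arc. We ask how much profit this restriction can cost when no pool has more than $\beta$ times the capacity of a neighboring source or sink. For one quality, we prove that the worst-case ratio between the unrestricted and the restricted optimum is $3+\Theta(\beta)$, independently of the size of the network. It is exactly 3 when only the pools have capacities ($\beta=0$), and at most 12 when $\beta\le 1$. The analysis also gives a polynomial-time $O(1+\beta)$-approximation algorithm for the standard pooling problem with one quality. The earlier guarantee was the number of sinks. With two qualities, the ratio can equal the number of sinks even for $\beta=0$. For $d$ qualities and $\beta=0$, a bounded ratio requires that each pool be divided into $d$ single-flow compartments, and the worst-case ratio is then exactly $d+2$.

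## KEYWORDS

Network flow, pooling problem, inner approximation, approximation algorithm

## 1 INTRODUCTION

When raw materials pass through shared tanks on their way to final products, all streams leaving a tank have the same composition. Finding the most profitable flow that meets the product specifications under this condition is the *pooling problem* [11]. The condition matters only at pools that both mix several streams and split the mixture. If the network has no such pools, the problem is a linear program (LP), whereas it is NP-hard in general, even with one quality [9].

Haugland [10] proposed to forbid simultaneous mixing and splitting. The resulting *single-flow* problems are NP-hard, but they have compact formulations as mixed integer linear programs (MILPs). Their solutions are feasible in the standard problem, and they improved the best known solutions of several benchmark instances. He left open whether such good approximation is a general phenomenon.

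Few guarantees are known for any approach to the pooling problem. Dey and Gupte [4] gave a polynomial algorithm and MILP restrictions that come within a factor $n$ of the optimal profit, where $n$ is the number of sinks. They also showed that a factor $n^{1-\varepsilon}$ is hard to achieve when the number of qualities is unrestricted. These are the only performance bounds listed in the survey [14], and the recent dive-and-fix heuristic [17] likewise builds on LPs with a single sink. For one quality, Baltean-Lugojan and Misener [1] use sparsity of optimal solutions to obtain exact algorithms for special topologies. They assume fixed demands and unlimited pools, which is opposite to the regime studied here.

Without assumptions on the capacities, single-flow constraints are expensive for a simple reason. One large pool between $n$ unit sources and $n$ unit sinks loses a factor $n$ of its throughput, even if there are no qualities. In the theory of unsplittable flows, such mismatches of scale are excluded by the no-bottleneck assumption [5]. We therefore ask: *what is the price of single-flow constraints when pools are not much larger than their neighbors?*

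Let $\beta$ be the largest ratio between the capacity of a pool and that of an adjacent source or sink (Section 2). With one quality, the standard problem has no approximation scheme even for $\beta=0$, unless P = NP (Section 3). We show that for one quality and $\beta=0$, its optimum is nevertheless at most twice the single-in optimum plus the single-out optimum. The resulting factor 3 is best possible, and it grows linearly in $\beta$ (Sections 4–5). We then obtain a polynomial $O(1+\beta)$-approximation algorithm for one quality (Section 6). To our knowledge, no guarantee better than $n$ was known for bounded $\beta$, or even for $\beta=0$. Finally, we determine what remains true for several qualities when $\beta=0$ (Section 7).

## 2 NOTATION AND PROBLEM DEFINITION

The network has node set $N=S\cup P\cup T$, consisting of sources, pools and sinks, and arc sets $A_S\subseteq S\times P$ and $A_T\subseteq P\times T$. Sources and sinks are called *terminals*. The sources and sinks adjacent to pool $p$ form the sets $S_p$ and $T_p$. Let $H$ be the set of paths $(s,p,t)$, and let $H_i$ be the set of paths containing node $i$.

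Arc $(i,j)$ has a unit cost $c_{ij}$ of either sign. Node $i$ has capacity $b_i>0$, which is finite for pools and possibly infinite for terminals. Given a set $K$ of qualities, source $s$ has a concentration vector $q_s\in\mathbb R^K$, and sink $t$ has a vector $q_t\in\mathbb R^K$ of upper bounds. Only differences between these vectors matter, so negative entries are harmless.

A *flow* is a vector $x\in\mathbb R_+^H$ satisfying

$$\sum_{(s,p,t)\in H_t}\left(q_s^k-q_t^k\right)x_{spt}\le 0\qquad t\in T,\ k\in K. \tag{1}$$

Its *profit*, and its *load* on node $i$, are

$$\pi(x)=-\sum_{(s,p,t)\in H}(c_{sp}+c_{pt})x_{spt},\qquad \ell_i(x)=\frac1{b_i}\sum_{h\in H_i}x_h,$$

where $1/\infty=0$.

*Definition 2.1.* The STANDARD POOLING PROBLEM asks for a flow of maximum profit such that $\ell_i(x)\le1$ for all $i\in N$, and $x_{spt}=\theta_{sp}f_{pt}$ for some $f\ge0$ and some probability vectors $(\theta_{sp})_{s\in S_p}$. The optimal profit is denoted $z^*$.

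*Definition 2.2* (see [10]). A pool is *single-in* if at most one of its entering arcs carries flow, and *single-out* if at most one of its leaving arcs does. Let $z_{\rm in}$, $z_{\rm out}$ and $z_{\rm or}$ be the optimal profits when every pool must be, respectively, single-in, single-out, and at least one of the two.

The product form in Definition 2.1 holds automatically at single-in and single-out pools. Keeping only the flow to the most profitable sink, as in [4], gives

$$\max\{z_{\rm in},z_{\rm out}\}\le z_{\rm or}\le z^*\le |T|\,z_{\rm out}. \tag{2}$$

*Definition 2.3.* The *capacity ratio* of an instance is $\beta=\max\{b_p/b_i: p\in P,\ i\in S_p\cup T_p\}$. Its *dimension* $d$ is the dimension of the affine hull of $\{q_s:s\in S\}$.

Clearly, $d\le|K|$. Our results for one quality need only $d\le1$. They therefore also cover one component with both lower and upper bounds, as well as two sources with any number of qualities.

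## 3 COMPLEXITY

Small pools do not make the problem easy.

PROPOSITION 3.1. *For every $\varepsilon>0$, it is NP-hard to approximate $z^*$, $z_{\rm or}$ or $z_{\rm in}$ within a factor $e/(e-1)-\varepsilon$, even if $|K|=1$ and $\beta=0$.*

PROOF. In MAXIMUM COVERAGE, we choose at most $r$ of the sets $C_1,\dots,C_m\subseteq U$ so as to maximize the size of their union. The optimal value is NP-hard to approximate within the stated factor [6].

Introduce uncapacitated sources $s_1,\dots,s_m$ with $q_{s_j}=-j$, and $r$ *selector* pools of capacity $|U|$. Join $s_j$ to every selector at cost $4mj^2$. For each $v\in U$, introduce a pool $p_v$ of capacity 1, fed at no cost by an uncapacitated source of concentration 1. For each selector $p$, index $j$ and element $v\in C_j$, introduce an uncapacitated sink with bound 0. It has an arc from $p$ of cost $4mj^2$, and an arc from $p_v$ of cost $-(8mj+1)$.

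Given a choice of sets, feed the selectors from the corresponding sources. For every covered element $v$, pick a selector whose set $C_j$ contains $v$. Send one unit from $p_v$ and $1/j$ units from this selector to their sink of index $j$. This single-in flow earns 1 for every covered element.

Conversely, consider any solution of the standard problem and a sink $(p,j,v)$. Let $J$ be a random index distributed according to the proportions at $p$, and let $\mu_p=\mathbb E J\in[1,m]$. If the sink receives $f$ units from $p_v$, then (1) forces it to receive at least $f/\mu_p$ units from $p$. Its profit is thus at most

$$f\left(8mj+1-\frac{4m(\mathbb EJ^2+j^2)}{\mu_p}\right)=f\left(1-\frac{4m\,\mathbb E(J-j)^2}{\mu_p}\right)\le f\left(1-4(\mu_p-j)^2\right).$$

This is at most $f$, and it is positive only if $|\mu_p-j|<\frac12$. Each selector has at most one such index $j$, and the total profit is at most the number of elements covered by the corresponding sets. Hence $z_{\rm in}=z_{\rm or}=z^*$ equals the maximum coverage. □

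## 4 DECOMPOSITION AND ROUNDING

### 4.1 Blends

The flows that are supported on $H_t$ and have total value 1 form a polytope. We call the vertices of these polytopes, for all $t\in T$, *blends*. Every flow is a nonnegative combination of blends supported within its own support, and every nonnegative combination of blends is a flow.

OBSERVATION 1. *A blend uses at most $d+1$ paths, and these start at distinct sources.*

PROOF. List the vectors $(1,q_s)$, one for each path used. If they were linearly dependent, the blend could be perturbed in two opposite directions without changing its total value or the left-hand sides of (1). It would then not be a vertex. □

For $d\le1$, there are thus three kinds of blends. A *simple* blend has one path, a *loop* has two paths through the same pool, and a *link* has two paths through different pools. The unit flows supported on two given paths form a segment, a point or the empty set. Hence there are at most $|H|^2$ blends, and they can be listed in polynomial time.

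### 4.2 Reducing the Number of Sources

We need a variant of the rounding theorem of Karp et al. [12]. The proof follows the method of Beck and Fiala [3], and is included for completeness.

PROPOSITION 4.1. *Let a finite set of items be partitioned into groups. Item $j$ has a profit $\pi_j$ and a vector $a_j\in\mathbb R^m_+$ with $\|a_j\|_1\le\Delta$. Let $\mu\ge0$ sum to 1 on every group. In polynomial time, one item can be selected from each group so that the total profit is at least $\sum_j\mu_j\pi_j$, and the sum of the selected vectors exceeds $\sum_j\mu_ja_j$ by at most $\Delta$ in every coordinate.*

PROOF. Suppose that $F=\{j:0<\mu_j<1\}$ is nonempty and meets $n$ groups. Then $\sum_{j\in F}(1-\mu_j)=|F|-n>0$. Permanently *release* every coordinate $i$ with $\sum_{j\in F}a_{ij}(1-\mu_j)\le\Delta$. These sums add up to at most $\Delta(|F|-n)$ over all coordinates, so fewer than $|F|-n$ coordinates remain unreleased.

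Some nonzero direction supported on $F$ therefore preserves all group sums and all unreleased coordinates of $\sum_j\mu_ja_j$. Choose its sign so that the profit does not decrease, move until $F$ shrinks, and repeat. A coordinate is unchanged until its release, and it can grow by at most $\Delta$ afterwards. □

PROPOSITION 4.2. *There is a flow $\hat x$ with $\pi(\hat x)\ge z^*$ in which every pool draws from at most $d+1$ sources. Its loads are at most $1+\beta$ on the sources, and at most 1 on the pools and sinks.*

PROOF. Take an optimal solution, and let $p$ be a pool with throughput $f_p>0$ and composition $w_p=\sum_s\theta_{sp}q_s$. The probability vectors $\theta'$ on $S_p$ with $\sum_s\theta'_sq_s=w_p$ form a polytope, whose vertices have at most $d+1$ nonzero entries. Write $(\theta_{sp})_s$ as a convex combination of these vertices, and let them form a group.

Give vertex $\theta'$ the profit $-f_p\sum_sc_{sp}\theta'_s$ and the vector $(f_p\theta'_s/b_s)_{s\in S}$, which has norm at most $\beta$. Let every pool use the proportions selected by Proposition 4.1, and keep the flows on $A_T$. The compositions of the pools are unchanged, so (1) still holds. □

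## 5 THE PRICE FOR ONE QUALITY

### 5.1 Upper Bounds

The loops and links in a decomposition of $\hat x$ form a multigraph on the pools. We adjust their weights until this graph is the union of a forest and a set of disjoint loops and links. The forest is covered by two single-in flows, and the rest is a single-out flow. Steps (i) and (ii) below are reductions of the kind used to split sparse graphs into a forest and a matching [15].

PROPOSITION 5.1. *If $d\le1$, then $z^*\le(1+25\beta)(2z_{\rm in}+z_{\rm out})$.*

PROOF. Write the flow of Proposition 4.2 as $\hat x=\sum_g u_g\,g$, with blends $g$ and weights $u_g>0$. By *the sources of a pool* we mean the at most two sources from which it draws in $\hat x$.

We maintain a set $F$ of blends whose weights may still change. Initially, it consists of all loops and links in the sum. Let $P(F)$ be the set of pools met by blends in $F$. As long as $F\neq\emptyset$, perform the first of the following steps that applies. Within these steps, loops and links are those of $F$.

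**(i)** *Some $p\in P(F)$ is met by at most one loop and at most one link.* Remove these blends from $F$, keeping their weights, and *close* $p$. Put the loop, if any, in a set $M$. *Assign* the link, if any, to $p$.

**(ii)** *Some link $g$ joins pools $p$ and $p'$ that are each met by exactly two links and no loop.* Remove these links from $F$, keeping their weights, and close first $p$ and then $p'$. Put $g$ in $M$. Assign to each of $p$ and $p'$ its other link. If these other links coincide, assign that link to $p$ only.

**(iii)** *Otherwise,* we change the weights. Let the degree of a pool count links once and loops twice. Since (i) fails, every pool in $P(F)$ has degree at least 2, and a pool of degree 2 is met by two links. Let $n_2$ pools have degree 2, and let $n_3$ have larger degree. Then $2n_2+3n_3\le2|F|$. Since (ii) fails, no link joins two pools of degree 2, so $2n_2\le|F|$. Hence

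$$|P(F)|=n_2+n_3\le\tfrac56|F|.$$

The blends in $F$ have $2|F|$ paths, counted with multiplicity. Call a terminal *heavy* if it lies on more than 24 of them. Each path has two terminals, so fewer than $|F|/6$ terminals are heavy. Consequently, some nonzero change of $(u_g)_{g\in F}$ preserves the throughput of every pool and every heavy terminal. Summing over the pools shows that its entries add up to zero, so it has entries of both signs. Move along this direction or its opposite, without decreasing the profit, until some weight vanishes. Delete the blends of weight zero.

Every step reduces $|F|$. Let $x'$ be the final flow, including the simple blends. Then $\pi(x')\ge z^*$, and the pool loads are those of $\hat x$. The load on a terminal $i$ is unchanged as long as $i$ is heavy. When $i$ is first not heavy, it lies on at most 24 paths of blends whose weights can still change. Each of these finally carries at most the capacity of its pool, and thus contributes at most $\beta$ to the load on $i$. Hence all loads of $x'$ are at most $1+25\beta$.

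It remains to split $x'$ into three flows. A blend in $M$ meets only pools closed in the step that put it in $M$, and no pool is closed twice. The blends in $M$ therefore have disjoint sets of pools, and together they form a single-out flow.

For every pool $p$ used by $\hat x$, we now name its sources $\sigma_1(p)$ and $\sigma_2(p)$, where both names refer to the same source if there is only one. First treat the pools that were never closed, and then the others in reverse order of closing. If no link is assigned to $p$, the naming is arbitrary. Otherwise, the link uses a source $s$ at $p$ and a source $\bar s$ at another pool $\bar p$. Pool $\bar p$ was closed after $p$ or never, so it has already been treated. Choose $j$ with $\sigma_j(\bar p)=\bar s$, and name the sources of $p$ so that $\sigma_j(p)=s$.

Every blend of $x'$ outside $M$ is either simple or an assigned link. For some $j\in\{1,2\}$, it thus uses source $\sigma_j(p)$ at each of its pools $p$. Grouping the blends by such an index $j$ gives two single-in flows. Each of the three flows is feasible after division by $1+25\beta$, and their profits before division add up to $\pi(x')$. □

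Unless $\beta$ is very small, a shorter argument gives a better ratio.

PROPOSITION 5.2. *If $d\le1$, then $z^*\le4(1+\beta)z_{\rm in}+(1+3\beta)z_{\rm out}$.*

PROOF. Decompose $\hat x$ as above. Let every pool choose one of its sources uniformly and independently. Keep the profitable simple blends and links that agree with these choices. Each is kept with probability at least $\frac14$, and the result is a single-in flow with loads at most $1+\beta$. The simple blends and links therefore contribute at most $4(1+\beta)z_{\rm in}$ to $\pi(\hat x)$.

For a pool $p$ with loops, let $f_p\le b_p$ be their total weight. Form a group with the items $f_p\,g$ and coefficients $\mu_g=u_g/f_p$, one for each loop $g$ at $p$. The loads of an item on the terminals add up to at most $2\beta$. Proposition 4.1 selects one loop for each such pool, with no loss of profit. The result is a single-out flow with pool loads at most 1 and terminal loads at most $1+3\beta$. The loops thus contribute at most $(1+3\beta)z_{\rm out}$. □

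### 5.2 Worst-Case Instances

Let $\rho(\beta)$ be the supremum of $z^*/z_{\rm or}$ over all instances with $d\le1$, $z^*>0$, and capacity ratio at most $\beta$. The following is our main result.

PROPOSITION 5.3. *For all $\beta\ge0$,*

$$\max\left\{3+\tfrac{\beta}{2},\ 3\lfloor\beta\rfloor\right\}\ \le\ \rho(\beta)\ \le\ \min\{3+75\beta,\ 5+7\beta\}.$$

*In particular, $\rho(0)=3$. The lower bounds hold already for $|K|=1$.*

PROOF. The upper bounds follow from (2) and Propositions 5.1–5.2.

For the lower bounds, let $G$ be a three-layer network without qualities or costs. Suppose that its maximum flow is $V$, and that at most $V'>0$ can be sent if each pool is single-in or single-out. Fix $B>0$ and an integer $m\ge1$, put $\eta=mV'/B$, and let $\delta>0$ be small.

A central pool $p_0$ of capacity $B$ is fed by uncapacitated sources $s_0$ and $s_1$. Their concentrations are 0 and 1, and their arcs have costs 0 and $-1/\delta$. Add two copies $G_0$ and $G_1$ of $G$, together with $m$ extra sinks, and join $p_0$ to all sinks. For a given sink, let $f$ be the flow that it receives within its copy of $G$, and let $x_j$ be the flow that it receives from $s_j$. Costs not mentioned below are zero.

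- In $G_0$, sources have concentration $1+\delta$ and sinks have bound 1. Arcs leaving its sources cost $-2$, and arcs from $p_0$ cost $1/\delta$. Constraint (1) reads $\delta f\le x_0$. The profit $2f-x_0/\delta$ of a sink is at most $f$, and it is zero if $x_0=0$.
- In $G_1$, sources have concentration $-\delta$ and sinks have bound 0. Constraint (1) reads $x_1\le\delta f$. The profit $x_1/\delta$ of a sink is at most $f$, and it is zero if $x_1=0$.
- The extra sinks have bound $\frac12$, and their entering arcs cost $\frac1{2\delta}-\eta>0$. Their capacity is $B/m$, or infinite if $m=1$. Such a sink earns at most $\eta$ per unit, and hence at most $V'$. Its profit is positive only if $x_0,x_1>0$.

If $p_0$ draws only from $s_j$, then only the sinks of $G_j$ can be profitable. If $p_0$ is single-out, then at most one sink is profitable. In both cases the profit is at most $V'$, so $z_{\rm or}\le V'$.

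In the standard problem, let $p_0$ mix its sources equally. In each copy of $G$, send a maximum flow divided by $1+2\delta$, and let $x_0=x_1=\delta f$ at every sink. Distribute $B-4\delta V$ units evenly among the extra sinks. The profit tends to $2V+mV'$ as $\delta\to0$, so the ratio approaches at least $2V/V'+m$.

For $\beta=0$, let $G$ be one path with a unit pool and uncapacitated terminals, and let $B=m=V=V'=1$. This gives $\rho(0)\ge3$, using three pools and three sinks.

For $\beta>0$, let $B=\beta$, and let $G$ have $n$ sources and $n$ sinks of capacity 1. One pool, of capacity $\gamma\le\min\{n,\beta\}$, is adjacent to all of them. In addition, the $i$th source is connected to the $i$th sink by private parallel pools, each of capacity at most $\beta$, with total capacity $1-\gamma/n$. Then $V=n$. If the shared pool is single-in or single-out, then $n-1$ sources or $n-1$ sinks use only their private pools. We may therefore take $V'=1+(n-1)(1-\gamma/n)$.

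For $\beta\le2$, the choice $n=2$, $\gamma=\beta$, $m=1$ gives the bound $2/(1-\beta/4)+1\ge3+\beta/2$. For $\beta\ge1$, the choice $n=\gamma=m=\lfloor\beta\rfloor$ gives $3\lfloor\beta\rfloor$, which is at least $3+\beta/2$ when $\beta\ge2$. In all cases, the capacity ratio is at most $\beta$. □

For $d\le1$, the MILP of [10] thus bounds $z^*$ from above as well as from below.

## 6 A POLYNOMIAL-TIME ALGORITHM

The proofs in Section 5.1 start from an optimal solution, and Proposition 3.1 shows that $z_{\rm or}$ is itself hard to compute. We now replace the optimal solution by two LPs over the blends. Constraints (5) below are products of capacity constraints and arc indicators, in the manner of Sherali and Adams [16]. The first rounding step uses sampling with alteration, as for sparse packing programs [2].

PROPOSITION 6.1. *If $d\le1$, a feasible single-in or single-out flow of profit at least $z^*/(49+123\beta)$ can be computed in deterministic polynomial time.*

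PROOF. Let $\bar\ell_i=\ell_i/(1+\beta)$ for $i\in S$, and $\bar\ell_i=\ell_i$ otherwise. Only blends of positive profit are considered.

Let $L_1$ be the largest profit of a nonnegative combination $x$ of simple blends and loops with $\bar\ell_i(x)\le1$ for all $i\in N$. This is an LP. Each of its blends meets one pool, so the rounding of loops in the proof of Proposition 5.2 applies. After scaling, it gives a feasible single-out flow of profit at least $L_1/(1+3\beta)$.

Call the two pools of a link $g$ its *hub* and its *leaf*, chosen so that the load of $g$ on the hub is at most its load on the leaf. Let $E_{sp}$ be the set of links that have hub $p$ and use arc $(s,p)$. With $g$ ranging over the links, define

$$L_2=\max_{u,y\ge0}\ \sum_g\pi(g)u_g \tag{3}$$

$$\text{s.t.}\quad \sum_g\bar\ell_i(g)u_g\le1\qquad i\in N \tag{4}$$

$$\sum_{g\in E_{sp}}\bar\ell_i(g)u_g\le y_{sp}\qquad i\in N,\ (s,p)\in A_S \tag{5}$$

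$$\sum_{s\in S_p}y_{sp}\le2\qquad p\in P. \tag{6}$$

The profitable links of $\hat x$ are feasible in this LP, with $y$ indicating the arcs that $\hat x$ uses. Its other profitable blends are feasible in the first LP. Hence $z^*\le L_1+L_2$. It suffices to round an optimal solution $(u,y)$ to a feasible single-in flow of profit at least $L_2/(48+120\beta)$.

*Choosing the hubs.* Independently, each pool $p$ *opens* at most one entering arc, choosing $(s,p)$ with probability $y_{sp}/12$. Let $X_{sp}$ be the indicator of this choice. For $g\in E_{sp}$, put $v_g=u_gX_{sp}/y_{sp}$. If $y_{sp}=0$, then $u_g=0$ by (5), and we put $v_g=0$. In either case, $\mathbb Ev_g=u_g/12$.

Let $Y_{ip}$ be the sum of $\bar\ell_i(g)v_g$ over the links with hub $p$. By (5), we always have $Y_{ip}\le1$. By (4), $\mathbb E\sum_pY_{ip}\le\frac1{12}$.

For a link $g$ with hub $p$ and leaf $p'$, let $N_g$ consist of its two sources, its leaf and its sink. Define

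$$Q_g=\sum_{s\in S_{p'}}X_{sp'}+\sum_{i\in N_g}\ \sum_{p''\ne p}Y_{ip''},\qquad v'_g=v_g\max\{0,1-Q_g\}.$$

Then $\mathbb EQ_g\le\frac2{12}+\frac4{12}=\frac12$. Moreover, $Q_g$ does not depend on the choice made at $p$, so it is independent of $v_g$. The flow $x'=\sum_gv'_g\,g$ therefore satisfies

$$\pi(x')\ge\Phi:=\sum_g\pi(g)v_g(1-Q_g),\qquad\mathbb E\Phi\ge L_2/24.$$

Since $\Phi$ is an explicit quadratic polynomial in $X$, the method of conditional expectations finds choices with $\Phi\ge L_2/24$ in polynomial time.

If $v'_g>0$, then the hub of $g$ has an open arc and its leaf has none. A pool $p$ with an open arc thus acts only as a hub in $x'$. It is single-in, and its load is at most $Y_{pp}\le1$.

Let $i$ be any other node, and put $\Lambda=\sum_pY_{ip}$. Every link $g$ of $x'$ that meets $i$ has $i\in N_g$, and hence $Q_g\ge\Lambda-1$. It follows that

$$\bar\ell_i(x')\le\Lambda\max\{0,2-\Lambda\}\le1.$$

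*Choosing one link for each leaf.* For a pool $p'$ that acts as a leaf in $x'$, put $\lambda=\ell_{p'}(x')\le1$. Form a group from its links $g$, with the items $\lambda g/\ell_{p'}(g)$ and coefficients $\mu_g=v'_g\ell_{p'}(g)/\lambda$. The weighted sum of all items in all groups is $x'$.

An item has load at most 1 on its leaf, and hence also on its hub. Each of its two paths then contributes at most $\beta$ to the load on each of its two terminals. Its loads on hubs and terminals therefore add up to at most $1+4\beta$.

Apply Proposition 4.1 to these loads. The profit does not decrease, every leaf becomes single-in and keeps its load, and the hubs remain single-in. All loads are at most $(1+\beta)+(1+4\beta)$. Division by $2+5\beta$ gives the required flow. The better of the two flows constructed has profit at least $(L_1+L_2)/(49+123\beta)$. □

The proof also shows that the LP bound $L_1+L_2$ lies between $z^*$ and $(49+123\beta)z^*$.

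## 7 SEVERAL QUALITIES

The assumption $d\le1$ cannot be dropped, but for $\beta=0$ we can determine how far the single-flow constraints must be relaxed.

*Definition 7.1.* In the problem with $r$ *compartments*, each pool $p$ is replaced by $r$ pools with the same neighbors and arc costs, whose total throughput is at most $b_p$. Each compartment must be single-in or single-out. The optimal profit is denoted $z_r$.

Thus $z_1=z_{\rm or}$. For $r\ge2$, the problem is still a MILP, but it describes a modified plant, and its solutions need not be feasible in the standard problem. The next proof matches the support of a basic solution to the constraints, as in [13].

PROPOSITION 7.2. *If $\beta=0$ and $d\ge1$, then $z^*\le z_{d+1}$ and $z^*\le(d+2)z_d$.*

PROOF. A flow in which every pool draws from at most $r$ sources is realized by $r$ single-in compartments per pool. Proposition 4.2 therefore gives the first inequality.

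For the second, maximize the profit over the nonnegative combinations of the blends of $\hat x$, subject to the pool capacities. Let $E$ be the support of a basic optimal solution, whose profit is at least $z^*$. The vectors of pool loads of the blends in $E$ are linearly independent. By Hall's theorem [8], each $g\in E$ can be given an *owner* among its pools, with no pool owning two blends.

Form a digraph on $P$ with an arc from the owner of each blend to every other pool of that blend. Select one *root* in every strong component that has no leaving arc. A blend owned by a root has all its pools in the component of that root. These blends thus have disjoint sets of pools, and they form a single-out flow.

Every pool has a directed path to a root. Treat the pools in order of increasing distance to the set of roots. At each pool, give the at most $d+1$ entering arcs used by $\hat x$ distinct colors from $\{1,\dots,d+1\}$. At a root, do so arbitrarily. Any other pool $p$ owns a blend $g$ that meets a pool $p'$ already treated. Choose the colors at $p$ so that an arc of $g$ entering $p$ has the same color as an arc of $g$ entering $p'$.

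By Observation 1, every blend not owned by a root now misses some color $j$. Put it in class $j$. Within a class, every pool draws from at most $d$ sources. The basic solution is thus a sum of $d+2$ flows, each feasible with $d$ compartments. □

PROPOSITION 7.3. *Among instances with $\beta=0$ and $|K|=d\ge1$, the supremum of $z^*/z_d$ is $d+2$. For $1\le r<d$ and any number of sinks, there is such an instance with $z^*/z_r\ge|T|/r$. In particular, $z^*/z_{\rm or}$ can equal $|T|$ with two qualities.*

PROOF. Let $K=\{1,\dots,d\}$, let $n\ge1$, and let $B>(d+1)^2n$. A central pool $p_0$ of capacity $B$ is fed by sources $s_0,\dots,s_d$, where $q^k_{s_j}=-1$ if $k=j$, and $q^k_{s_j}=0$ otherwise. Arc $(s_0,p_0)$ costs $-1$. All terminals are uncapacitated, and costs not mentioned are zero.

For each $i\in\{0,\dots,d\}$, there are $n$ sinks of *type* $i$, with bound vector $q_{s_i}$. Each is adjacent to $p_0$ and to a private pool of capacity 1, which is fed by a source of concentration $(d+2)q_{s_i}+(1,\dots,1)$. For type 0, the arc from $p_0$ costs 1, and the arc from the private pool costs $-(d+1)$.

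Let such a sink receive $f\le1$ from its private pool and $x_j$ from $s_j$.

- For type 0, (1) reads $x_k\ge f$ for all $k\in K$. The profit is $(d+1)f-\sum_{k\in K}x_k\le f$.
- For type $i\ge1$, (1) reads $x_k\ge f$ for $k\in K\setminus\{i\}$, together with $x_0+\sum_{k\in K\setminus\{i\}}x_k\le df$. The profit is $x_0\le f$.

A sink of type $i$ thus earns at most 1, with equality when $f=x_0=\dots=x_d=1$. Its profit is positive only if $x_j>0$ for all $j\ne i$.

One further sink $t^*$ is adjacent to $p_0$ only. All its bounds equal $-1/(d+1)$, and its arc costs $1/(d+1)-n/B>0$. By (1), each of $s_1,\dots,s_d$ supplies at least a fraction $1/(d+1)$ of its flow. It therefore earns at most $n/B$ per unit, with equality for the uniform mixture. Its profit is positive only if all $d+1$ sources contribute.

With the uniform mixture at $p_0$, we obtain

$$z^*\ge(d+1)n+\frac nB\left(B-(d+1)^2n\right),$$

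and the right-hand side tends to $(d+2)n$ as $B\to\infty$.

Now let $p_0$ have $d$ compartments. If all of them are single-in, they draw from at most $d$ sources. Then $t^*$ is not profitable and at most one type is, so the profit is at most $n$. Otherwise, the single-in compartments draw from fewer than $d$ sources. Only the at most $d$ sinks served by the remaining compartments can then be profitable. Hence $z_d\le n+d$. Letting first $B$ and then $n$ tend to infinity, and using Proposition 7.2, proves the first claim.

For $r<d$, keep only the sinks of type 0. Then $z^*=n=|T|$. The single-in compartments of $p_0$ always draw from fewer than $d$ sources, so $z_r\le r$. For $r=1$ and $d=2$, equality in the last claim follows from (2). □

## 8 CONCLUSIONS

For one quality and pools of bounded relative size, approximation by single-flow solutions is a general property. The worst-case loss is a factor $3+\Theta(\beta)$, and a factor $O(1+\beta)$ is achieved in polynomial time. Neither assumption can be dropped. The benchmark instances in [10] have at least twelve qualities, so our bounds do not account for the results observed there.

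The value of $\rho(\beta)$ is determined exactly only for $\beta=0$. We have not optimized the constants of the algorithm, and for one quality and $\beta=0$ the gap between $e/(e-1)$ and 49 remains open. It would also be of interest to compare the bound $L_1+L_2$ experimentally with the relaxations reviewed in [7].
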